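# Half Graphs Characterize Bounded D.C. Relaxation Gaps for 0/1 Quadratic Forms over Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract** *A quadratic optimization problem over a simplex has an RLT relaxation in the original variables once its objective is split into a convex and a concave part. We study how tight this relaxation can be when the two parts are arbitrary functions. For a family of symmetric 0/1 matrices, we show that the gap can be bounded independently of the dimension if and only if the family does not contain arbitrarily large half graphs. The best gap is at most a constant multiple of the Littlestone dimension of the matrix, and this dependence is optimal. Quadratic splittings can be far worse: on $n\times n$ matrices of Littlestone dimension at most $r$, they can all have gap $\Omega(n^{1/2-1/(2r)})$. For entries in $[0,1]$, the best gap stays bounded if the sequential fat-shattering dimension at scale $\varepsilon$ is $\mathcal O(\varepsilon^{-p})$ for some $p<1$, and we construct counterexamples for $p=1$. Our upper bounds are existence results, obtained from a maximal inequality for martingale transforms.*

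**Keywords** Reformulation-Linearization Technique · Standard Quadratic Optimization · D.C. Decomposition · Littlestone Dimension

## 1 Introduction

We consider standard quadratic optimization problems

$$
\max_{x}\ \varphi(x)=x^\top Qx\qquad\text{s.t.}\quad x\in\Delta=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n x_i=1\Big\},\tag{1}
$$

where $Q$ is symmetric. After shifting and scaling the objective, we may assume that all entries of $Q$ lie in $[0,1]$, and we do so throughout. Matrices with 0/1 entries already capture the maximum clique problem [14].

Selvi, den Hertog and Wiesemann [17] apply the Reformulation-Linearization Technique (RLT) to the maximization of $f+g$ over $\Delta$, where $g$ is concave and $f$ has a *monotone lifting*. This is a concave function $f'(X,x)$ that equals $f(x)$ at $X=xx^\top$ and is non-decreasing in $X$ for the semidefinite order. They prove that one can fix $X=\operatorname{diag}(x)$, which leaves $n$ variables and makes the usual semidefinite constraint redundant. To handle problem (1), they split $\varphi$ into a convex and a concave quadratic, and they point out that the choice of splitting affects the bound [17, Appendix A.4].

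We ask how much the best splitting can achieve. A *d.c. decomposition* is any pair of real functions on $\Delta$ with $f$ convex, $g$ concave and $f+g=\varphi$. Since $(\operatorname{diag}(x),x)=\sum_i x_i(e_ie_i^\top,e_i)$, every monotone lifting satisfies

$$
f'(\operatorname{diag}(x),x)\ \ge\ \ell_f(x):=\sum_{i=1}^n x_if(e_i).
$$

No lifting of $f$ therefore improves on the relaxation

$$
\sup_{x\in\Delta}\ \ell_f(x)+g(x).\tag{2}
$$

Let $\operatorname{gap}(Q)$ be the infimum, over all d.c. decompositions, of the difference between the optimal values of (2) and (1). We also use the smallest uniform overestimation error,

$$
\operatorname{err}(Q)=\inf_{(f,g)}\ \sup_{x\in\Delta}\ \big[\ell_f(x)-f(x)\big].
$$

The objective of (2) equals $\varphi+(\ell_f-f)$, and $0\le\varphi\le1$ on $\Delta$. Hence

$$
\operatorname{err}(Q)-1\ \le\ \operatorname{gap}(Q)\ \le\ \operatorname{err}(Q).\tag{3}
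$$

The classical RLT relaxation, which has $\mathcal O(n^2)$ variables, always has gap at most 1. We determine when the gap of (2) can also be bounded independently of $n$. For families of 0/1 matrices, the only obstruction is the presence of large triangular submatrices, known as half graphs (Corollary 1). The main step is the bound

$$
\operatorname{gap}(Q)=\mathcal O(L(Q)),
$$

where $L(Q)$ is the Littlestone dimension of the 0/1 matrix $Q$. It is a special case of a bound for real matrices (Theorem 1). We then show by examples that the linear dependence on $L(Q)$ is optimal, and that quadratic decompositions satisfy no bound in terms of $L(Q)$ alone.

Quadratic decompositions are well understood. Bomze and Locatelli [7] study the undominated ones, and Anstreicher and Burer [4] as well as Ao and Xia [5] compare optimized d.c. bounds with semidefinite bounds.

The work closest to ours is that of Kalton, Konyagin and Veselý [11]. They show that a quadratic form on a Banach space is a difference of convex quadratics exactly when its operator factors through a Hilbert space. It is a difference of continuous convex functions exactly when the operator has the unconditional martingale difference (UMD) property, and some forms on $\ell_1$ fail this. Wenzel [18] bounds the UMD constant of the $n\times n$ triangular matrix from below by $\Omega(\sqrt{\log n})$, and Lorist and van Neerven [13] show that this order is sharp. Our Propositions 1 and 2 adapt arguments from [11] and [18] to the simplex.

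Our contribution is the converse: excluding half graphs is *sufficient*. For 0/1 matrices, a bounded Hilbert space factorization implies a bounded Littlestone dimension (see [9]), but the reverse implication fails, and we are not aware of an earlier combinatorial characterization of the UMD property for such matrices. The proof borrows the standard optimal algorithm of online learning [12, 16], the idea of guessing its mistakes [6], random counterexamples [3] and chaining [8]. The uniform martingale inequalities of that literature [1, 15] grow with the number of steps, whereas we need a bound that depends on neither the number of steps nor $n$.

Our results are structural. The constants are large, so the upper bounds do not improve on classical RLT, and we do not claim that the decompositions can be evaluated efficiently. The lower bounds concern convex $f$ and do not cover monotone liftings of non-convex functions.

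Section 2 proves the characterization, and Section 3 presents the examples. Appendix A realizes our upper bounds by monotone liftings and extends the characterization to infinite matrices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The $j$-th column of $Q$ is $q_j$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector. We use $\varphi(d)=d^\top Qd$ for all $d\in\mathbb R^n$.

## 2 D.C. Relaxations over Simplices

We begin with the two combinatorial notions that govern the gap.

**Definition 1** The matrix $Q$ contains a *half graph of height $h$* if there are rows $i_1,\dots,i_h$ and columns $j_1,\dots,j_h$ with $Q_{i_aj_b}=1$ for $a<b$ and $Q_{i_aj_b}=0$ for $a\ge b$.

**Definition 2** Let $\varepsilon\in(0,1]$ and $V\subseteq[n]$. An *$\varepsilon$-tree for $V$* is a complete binary tree whose leaves carry columns $j\in V$ and whose inner nodes carry pairs $(i,a)\in[n]\times\mathbb R$. At each inner node, we require $Q_{ij}\le a$ for all leaves $j$ of the left subtree and $Q_{ij}\ge a+\varepsilon$ for all leaves $j$ of the right subtree. Let $L_\varepsilon(V)$ be the largest depth of such a tree, with $L_\varepsilon(\emptyset)=-1$, and put $L_\varepsilon(Q)=L_\varepsilon([n])$.

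The number $L_\varepsilon(Q)$ is the sequential fat-shattering dimension [15]. It is at most $\log_2n$, since the leaves carry distinct columns. For a 0/1 matrix it does not depend on $\varepsilon$ and equals the *Littlestone dimension* $L(Q)$ [12].

We next express $\operatorname{err}(Q)$ through martingales. Let $\xi=(\xi_1,\dots,\xi_T)$ be independent fair signs, and let $\mathcal F_t$ be generated by the first $t$ of them. A *binary martingale* is a $\Delta$-valued martingale $x_0,\dots,x_T$ for this filtration, where $T$ is arbitrary. Given $\mathcal F_{t-1}$, the increment $d_t=x_t-x_{t-1}$ takes two opposite values, so $\varphi(d_t)$ is $\mathcal F_{t-1}$-measurable. *Multipliers* are $\mathcal F_{t-1}$-measurable variables $s_t\in[-1,1]$. They define the transforms

$$
Z_j=\sum_{t=1}^Ts_t\,q_j^\top d_t,\qquad j\in[n].
$$

**Proposition 1** *Fix $\eta>0$, and let the suprema below range over all binary martingales with $\|d_t\|_1\le\eta$ for all $t$, and over all multipliers. Then*

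1. $\operatorname{err}(Q)=\sup\ \sum_t\mathbb E\,\varphi(d_t)^+$;
2. $\operatorname{err}(Q)\le\sup\ \mathbb E\max_jZ_j\le6\operatorname{err}(Q)+3$.

The choice $\eta=1$ imposes no restriction on the martingale.

*Proof* If $(f,g)$ is a d.c. decomposition, then both $f$ and $f-\varphi$ are convex. For $x\pm d\in\Delta$ this gives

$$
\tfrac12f(x+d)+\tfrac12f(x-d)-f(x)\ge\varphi(d)^+.
$$

Summing along a martingale and using $f\le\ell_f$, we obtain

$$
\sum_t\mathbb E\,\varphi(d_t)^+\le\mathbb Ef(x_T)-f(x_0)\le\ell_f(x_0)-f(x_0).
$$

The first supremum is thus at most $\operatorname{err}(Q)$, which is finite because quadratic decompositions exist.

Conversely, let $G(x)$ be the same supremum restricted to $x_0=x$. The function $G$ is bounded and vanishes at the vertices. Prepending a step to two martingales shows that

$$
G(x)\ge\tfrac12G(x+d)+\tfrac12G(x-d)+\varphi(d)^+
$$

whenever $x\pm d\in\Delta$ and $\|d\|_1\le\eta$. Hence $G$ and $G+\varphi$ are midpoint concave on short segments. Subdividing into equal short steps extends this to all segments, and bounded midpoint concave functions are concave. Thus $(-G,\varphi+G)$ is a d.c. decomposition with error $\sup G$. This proves the first statement.

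For the second statement, let $x'_t$ be another binary martingale for the same signs, with increments $d'_t$. Orthogonality of martingale increments gives

$$
\mathbb E\sum_jx'_{T,j}Z_j=\sum_t\mathbb E\,s_t\,d_t^\top Qd'_t.\tag{4}
$$

Taking $x'=x$ and letting $s_t$ indicate the event $\varphi(d_t)>0$ yields the left inequality. For the right one, note that $\sum_t\mathbb E\varphi(d_t)=\mathbb E\varphi(x_T)-\varphi(x_0)\ge-1$. Every binary martingale therefore satisfies

$$
\sum_t\mathbb E|\varphi(d_t)|\le2\operatorname{err}(Q)+1.\tag{5}
$$

Let $J$ maximize $Z_j$ and put $x'_t=\mathbb E[e_J\mid\mathcal F_t]$. The left side of (4) is then $\mathbb E\max_jZ_j$. Substitute

$$
d_t^\top Qd'_t=2\varphi\big(\tfrac12(d_t+d'_t)\big)-\tfrac12\varphi(d_t)-\tfrac12\varphi(d'_t)
$$

and apply (5) to $x$, $x'$ and $(x+x')/2$. $\square$

Half graphs force a large error. The computation follows [18, Theorem 10].

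**Proposition 2** *If $Q$ contains a half graph of height $2^k$, then $\operatorname{err}(Q)\ge\sqrt k/84-1/2$.*

*Proof* Number the rows and columns of the half graph from $0$ to $2^k-1$. Put $\beta_r=(1+\xi_r)/2$, $B=\sum_{r=1}^k2^{k-r}\beta_r$ and $x_t=\mathbb E[e_{i_B}\mid\mathcal F_t]$. Among the integers that share their first $t$ binary digits with $B$, the fraction smaller than $B$ is

$$
q_{j_B}^\top x_t=\sum_{r>t}2^{t-r}\beta_r.
$$

With $s_t=(-1)^t$, we obtain $Z_{j_B}=\sum_rc_r\beta_r$, where

$$
c_r=(-1)^r\Big(-\frac12+\sum_{u=1}^{r-1}(-1)^u2^{-u-1}\Big),\qquad|c_r|\ge\frac12.
$$

The symmetry of $\sum_rc_r\xi_r$ and Khintchine's inequality give

$$
\mathbb E|Z_{j_B}|\ge\frac12\,\mathbb E\Big|\sum_rc_r\xi_r\Big|\ge\frac{\|c\|_2}{2\sqrt3}\ge\frac{\sqrt k}{7}.
$$

After negating all multipliers if necessary, we have $\mathbb EZ_{j_B}^+\ge\sqrt k/14$. Since $Z_{j_0}=0$, we also have $\max_jZ_j\ge Z_{j_B}^+$. The claim follows from Proposition 1. $\square$

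We now prepare the upper bound. The difficulty is that the column maximizing $Z_j$ is known only at time $T$. We approximate it by a randomized learner that sees only the past and succeeds with small probability. The next lemma bounds the cost of conditioning on its success.

**Lemma 1** *Let $\omega$ and $\zeta$ be independent, with $\omega$ finitely valued. Let $W(\omega,\zeta)>0$ be finitely valued with $\mathbb EW\le1$. For each $\omega$, let $\mathcal C(\omega)$ be an event for $\zeta$ of probability at least $e^{-v(\omega)}$. Then*

$$
\mathbb E_\omega\,\mathbb E_\zeta[\ln W\mid\mathcal C(\omega)]\le\mathbb E\,v.
$$

*Proof* For fixed $\omega$, Jensen's inequality gives $\mathbb E_\zeta[\ln W\mid\mathcal C]\le\ln\mathbb E_\zeta[W\mid\mathcal C]\le\ln\mathbb E_\zeta W+v$. A second application gives $\mathbb E_\omega\ln\mathbb E_\zeta W\le0$. $\square$

In Lemmas 2–4, we fix an integer $k\ge1$ and write $\varepsilon=2^{-k}$ and $L=L_\varepsilon(Q)$.

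For non-empty $V\subseteq[n]$, define a *prediction* $h(V)\in[0,1]^n$ as follows. Its entry $h_i(V)$ is the smallest $a\in\{Q_{ij}:j\in V\}$ for which $L_\varepsilon(\{j\in V:Q_{ij}\le a\})=L_\varepsilon(V)$. Put

$$
V_i^\pm=\{j\in V:\ \pm(Q_{ij}-h_i(V))\ge\varepsilon\}.
$$

Then

$$
L_\varepsilon(V_i^\pm)<L_\varepsilon(V).\tag{6}
$$

For $V_i^-$, this follows from the minimality of $h_i(V)$. If it failed for $V_i^+$, we could join two trees of depth $L_\varepsilon(V)$ under the root $(i,h_i(V))$, which is impossible.

The *learner* maintains a non-empty set $V$, initially $[n]$. A *revision at $\mu\in\Delta$* is a sequence of random decisions of the following kind.

- With probability $1-\varepsilon^2$, the learner ends the revision.
- With probability $\varepsilon^2$, it makes an *update*. It draws a row $i$ from $\mu$ and a fair sign, replaces $V$ by $V_i^\pm$ if that set is non-empty, and takes another decision.

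All random choices come from a seed $\zeta$ that is independent of everything else.

We judge the decisions against a target column $j$, which the learner does not know. If

$$
\sum_i\mu_i\,|Q_{ij}-h_i(V)|<2\varepsilon,\tag{7}
$$

then the *correct* decision is to end the revision. Otherwise, the correct decisions are the updates with $j\in V_i^\pm$. A run is *correct for $j$* if all its decisions are.

**Lemma 2** *Fix $j$. Suppose that a deterministic rule, which may depend on the learner's past decisions, schedules a bounded number of revisions, and that every correct run has at most $R$ revisions. Then every correct run has at most $L$ updates, and the run is correct with probability at least $\exp(-2\varepsilon^2R-3kL)$.*

*Proof* Correct decisions keep $j$ in $V$, so $L_\varepsilon(V)\ge0$ throughout. By (6), there are at most $L$ updates.

Suppose that all decisions so far were correct. If (7) holds, the next one is correct with probability $1-\varepsilon^2\ge e^{-2\varepsilon^2}$. If (7) fails, the rows with $|Q_{ij}-h_i(V)|\ge\varepsilon$ have $\mu$-mass at least $\varepsilon$. The next decision is then correct with probability at least $\varepsilon^3/2\ge e^{-3k}$.

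Now generate a run by conditioning each successive decision on being correct. The probability that the original run is correct equals the expectation, over this conditioned run, of the product of the conditional probabilities above. The product has at most $R$ factors of the first kind and at most $L$ of the second. $\square$

The learner cannot afford a revision at every step, so we introduce a slower clock. Given a binary martingale, let $\tau_1=0$, and let $\tau_{m+1}$ be the first $t\in(\tau_m,T]$ with

$$
\|Q(x_t-x_{\tau_m})\|_\infty>10\varepsilon,
$$

as long as such a time exists. We call these times *ticks*, denote their number by $N$, and set $\tau_m=T$ for $m>N$. The next estimate is a uniform martingale law of large numbers in the spirit of [15].

**Lemma 3** *Every binary martingale satisfies $\varepsilon^2\,\mathbb EN\le7\varepsilon^2+3kL$.*

*Proof* For $m<N$, choose by a fixed rule an index $j_m$ and a sign $\sigma_m$ with $\sigma_mq_{j_m}^\top(x_{\tau_{m+1}}-x_{\tau_m})>10\varepsilon$. For $m\ge N$, put $(j_m,\sigma_m)=(1,0)$. This pair is $\mathcal F_{\tau_{m+1}}$-measurable, and $\{N\ge m\}\in\mathcal F_{\tau_m}$. For $i\in[n]$, define

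$$
Y_m(i)=\sigma_mQ_{j_mi}-\mathbb E[\sigma_mQ_{j_mi}\mid\mathcal F_{\tau_m}],
$$

which vanishes for $m>N$. Let $I$ be a random index whose law given $\xi$ is $x_T$. The symmetry of $Q$ and optional stopping give $\mathbb EY_m(I)=\mathbb E\,\sigma_mq_{j_m}^\top(x_{\tau_{m+1}}-x_{\tau_m})$. Therefore

$$
\mathbb E\sum_{m\le N}Y_m(I)\ge10\varepsilon(\mathbb EN-1).\tag{8}
$$

For each $m=1,\dots,N$, the learner holds two revisions. The first is at the conditional law of $j_m$ given $\mathcal F_{\tau_m}$, and we denote the resulting prediction by $h^m$. The second is at $e_{j_m}$.

For a fixed seed, $h^m$ is $\mathcal F_{\tau_m}$-measurable. Keeping the seed fixed, put

$$
\widehat Y_m=\sigma_mh^m_{j_m}-\mathbb E[\sigma_mh^m_{j_m}\mid\mathcal F_{\tau_m}],\qquad W=\exp\sum_{m\le N}\big(\varepsilon\widehat Y_m-\varepsilon^2/2\big).
$$

Since $\sigma_mh^m_{j_m}\in[-1,1]$, Hoeffding's lemma gives $\mathbb EW\le1$.

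Suppose that the run is correct for the column $I$. By (7) at the end of the first revision, the conditional expectations in $\widehat Y_m$ and $Y_m(I)$ differ by at most $2\varepsilon$. Moreover, $|Q_{j_mI}-h^m_{j_m}|<2\varepsilon$ unless the second revision contains an update. This happens at most $L$ times, and the difference never exceeds 1. Hence

$$
\sum_{m\le N}\widehat Y_m\ge\sum_{m\le N}Y_m(I)-4\varepsilon N-L.
$$

Apply Lemma 1 with $\omega=(\xi,I)$, where Lemma 2 allows $v=4\varepsilon^2N+3kL$. Together with (8), this gives

$$
10\varepsilon^2(\mathbb EN-1)-\tfrac92\varepsilon^2\,\mathbb EN-\varepsilon L\le4\varepsilon^2\,\mathbb EN+3kL.
$$

Thus $\frac32\varepsilon^2\,\mathbb EN\le10\varepsilon^2+\frac72kL$, which implies the claim. $\square$

With this clock, the learner can follow any column while changing its prediction only rarely.

**Lemma 4** *For every binary martingale, there are random vectors $h_0,\dots,h_T\in[0,1]^n$, with $h_t$ depending only on $\xi_1,\dots,\xi_t$ and a seed $\zeta$, and a function $v(\xi)$ with $\mathbb Ev\le4+10kL$, such that the following holds. For every $\xi$ and every $j$, with probability at least $e^{-v(\xi)}$ over $\zeta$,*

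1. *the sequence $h_0,\dots,h_T$ changes at most $L$ times, and*
2. *$|x_t^\top(q_j-h_t)|\le46\varepsilon$ for all $t$.*

*Proof* The learner holds a revision at $x_t$ whenever $t$ is a tick. At any other time $t$, let $r<t$ be the time of its last revision and $h$ its current prediction. It holds an *extra* revision at $x_t$ if $|h^\top(x_t-x_r)|>24\varepsilon$. Let $h_t$ be the prediction after the revision at time $t$, or the current prediction if there is none.

Consider a run that is correct for $j$. The first property follows from Lemma 2. At a time of revision, the second follows from (7). If $t$ is not a tick, then $r$ and $t$ have the same most recent tick, so

$$
|q_j^\top(x_t-x_r)|\le20\varepsilon,\qquad|x_r^\top(q_j-h)|<2\varepsilon.
$$

If no revision is held at $t$, these estimates give $|x_t^\top(q_j-h)|\le(2+20+24)\varepsilon$, as required.

If an extra revision is held at $t$, they give $|x_t^\top(q_j-h)|>(24-20-2)\varepsilon$. Then (7) fails, and the revision contains an update. A correct run thus has at most $N+L$ revisions.

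By Lemma 2, we can take $v=2\varepsilon^2(N+L)+3kL$. Lemma 3 and $\varepsilon\le1/2$ give $\mathbb Ev\le4+10kL$. $\square$

Combining the learners at all scales yields our main estimate.

**Theorem 1** *There is an absolute constant $C$ such that every symmetric $Q\in[0,1]^{n\times n}$ satisfies*

$$
\operatorname{gap}(Q)\le\operatorname{err}(Q)\le C\Big(1+\sum_{k\ge1}k\,2^{-k}L_{2^{-k}}(Q)\Big).\tag{9}
$$

*If $Q$ has 0/1 entries, then $\operatorname{gap}(Q)\le\operatorname{err}(Q)\le3C\,L(Q)$.*

*Proof* Choose $K\ge1$ with $2^{-K}\ln n\le1$. By Proposition 1, it suffices to bound $\mathbb EZ_J$ for a binary martingale with $\|d_t\|_1\le2^{-K}$, where $J=J(\xi)$ maximizes $Z_j$.

We use processes $h^k_t$, $k=0,\dots,K+1$, with independent seeds. Each has a success event $\mathcal C_k$. Given $\xi$, this event has probability at least $e^{-v_k}$, and on it the process changes at most $L_k$ times.

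- For $k=0$, let $h^0_t=0$, let $\mathcal C_0$ be the sure event, and put $v_0=L_0=0$.
- For $1\le k\le K$, take the process of Lemma 4 at scale $2^{-k}$. Let $\mathcal C_k$ be the event described there for $j=J$, and put $L_k=L_{2^{-k}}(Q)$.
- For $k=K+1$, let $h^{K+1}_t=q_{j'}$ for a single uniformly random index $j'$. Put $\mathcal C_{K+1}=\{j'=J\}$, $v_{K+1}=\ln n$ and $L_{K+1}=0$.

In each case, $|x_t^\top(q_J-h^k_t)|\le46\cdot2^{-k}$ on $\mathcal C_k$. If all success events occur, then

$$
Z_J=\sum_{k=1}^{K+1}M_k,\qquad M_k=\sum_{t=1}^Ts_t\,(h^k_{t-1}-h^{k-1}_{t-1})^\top d_t.\tag{10}
$$

Fix $k\in[K+1]$, and put

$$
\delta_k=138\cdot2^{-k},\qquad u_t=h^k_{t-1}-h^{k-1}_{t-1},\qquad a_t=\frac{u_t^\top x_{t-1}}{\delta_k},\qquad b_t=\frac{u_t^\top d_t}{\delta_k}.
$$

The bound on the step size gives $|b_t|\le1$. Let $z_t=(s_t-a_t)b_t/8$ if $|a_t|\le1$, and $z_t=0$ otherwise. For fixed seeds, the $z_t$ are martingale differences with $|z_t|\le|b_t|/4$. Hence $W_k=\prod_t(1+z_t)$ is positive and has mean 1.

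On $\mathcal C_{k-1}\cap\mathcal C_k$, we have $|a_t|\le1$ for all $t$. The inequality $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, then gives

$$
\ln(1+z_t)\ge\frac{s_tb_t}{8}-\frac{(a_t+b_t)^2-a_t^2}{16}.
$$

Whenever $u_{t+1}=u_t$, we have $a_{t+1}=a_t+b_t$. Over a time interval on which $u_t$ is constant, the terms $(a_t+b_t)^2-a_t^2$ therefore telescope to at most 4. The times $1,\dots,T$ split into at most $L_{k-1}+L_k+1$ such intervals. Thus, on $\mathcal C_{k-1}\cap\mathcal C_k$,

$$
M_k\le8\delta_k\ln W_k+2\delta_k(L_{k-1}+L_k+1).\tag{11}
$$

For fixed $\xi$, average (10) over the seeds, conditioned on all success events. The seeds are independent, and $M_k$ and $W_k$ involve only those of levels $k-1$ and $k$. For the $k$-th term, the conditioning therefore reduces to $\mathcal C_{k-1}\cap\mathcal C_k$, an event of probability at least $e^{-v_{k-1}-v_k}$. Averaging over $\xi$ and using (11) and Lemma 1, we obtain

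$$
\mathbb EZ_J\le\sum_{k=1}^{K+1}\delta_k(c_{k-1}+c_k+2),\qquad c_k=8\,\mathbb Ev_k+2L_k.
$$

Here $c_0=0$, $c_{K+1}=8\ln n$, and $c_k\le32+82kL_k$ for $1\le k\le K$. Consequently,

$$
\mathbb EZ_J\le276+207\sum_{k=1}^K2^{-k}(32+82kL_k)+552\cdot2^{-K}\ln n.
$$

This proves (9) with $C=17{,}000$.

For a 0/1 matrix, the right side of (9) equals $C(1+2L(Q))$, which is at most $3CL(Q)$ if $L(Q)\ge1$. If $L(Q)=0$, all columns coincide. By symmetry, $Q$ is then constant and $\operatorname{err}(Q)=0$. $\square$

To match Theorem 1 with Proposition 2, we use a theorem of Shelah in the form given by Hodges [10]; see also [2]. It states that *for every $h$ there is a number $r(h)$ such that every 0/1 matrix of Littlestone dimension at least $r(h)$ contains a half graph of height $h$.*

**Corollary 1** *For any family $\mathcal Q$ of symmetric 0/1 matrices, the following are equivalent.*

1. *The gaps $\operatorname{gap}(Q)$, $Q\in\mathcal Q$, are bounded.*
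2. *The half graphs contained in members of $\mathcal Q$ have bounded height.*
3. *The dimensions $L(Q)$, $Q\in\mathcal Q$, are bounded.*

*If these conditions fail and $\mathcal Q$ is closed under taking principal submatrices, then for every $n\ge2$ some member of order at most $n$ has gap at least $\frac1{84}\sqrt{\lfloor\log_2n\rfloor-1}-\frac32$.*

*Proof* The first condition implies the second by Proposition 2 and (3). The second implies the third by the theorem just quoted, and the third implies the first by Theorem 1. For the last claim, note that a half graph of height $2^k$ lies in a principal submatrix of order at most $2^{k+1}$, and apply Proposition 2 and (3). $\square$

For a graph class closed under induced subgraphs, the worst-case gap is thus either bounded or $\Omega(\sqrt{\log n})$. A half graph of height $2t$ contains the complete bipartite graph $K_{t,t}$. The gap is therefore bounded on the graphs without a $K_{t,t}$ subgraph, for each fixed $t$. It is unbounded on bipartite graphs and on threshold graphs, both of which contain half graphs of every height.

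## 3 Extremal Instances

We first examine the sharpness of Theorem 1. Given $1\ge a_1\ge\dots\ge a_r>0$, index the rows and columns of $Q$ by the $4^r$ leaves of a complete binary tree of height $2r$, where leaves have height 0. Put $Q_{ij}=a_m$ if the lowest common ancestor of $i$ and $j$ has height $2m-1$, and $Q_{ij}=0$ if its height is even. Related dyadic matrices appear in [13, 18].

**Proposition 3** *This matrix satisfies*

$$
\operatorname{err}(Q)\ge\frac14\sum_{m=1}^ra_m\qquad\text{and}\qquad L_\varepsilon(Q)\le2\,|\{m:a_m\ge\varepsilon\}|\quad\text{for all }\varepsilon\in(0,1].
$$

*Proof* Walk from the root to a uniformly random leaf, and let $x_t$ be the uniform distribution on the leaves below the node reached after $t$ steps. This is a binary martingale.

The step from a node of height $2m$ is $\pm(u-w)/2$, where $u$ and $w$ are the uniform distributions below its two children. We have $u^\top Qw=0$. Two independent leaves drawn from $u$ have a lowest common ancestor of height $2m-1$ with probability $1/2$, so $\varphi(u)\ge a_m/2$. The same holds for $w$. The step thus contributes $(\varphi(u)+\varphi(w))/4\ge a_m/4$, and Proposition 1 gives the first claim.

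Let $M=|\{m:a_m\ge\varepsilon\}|$, and consider an $\varepsilon$-tree of depth $p\ge1$ with root $(i,a)$. Its left subtree forces $a\ge0$. The $2^{p-1}$ distinct columns $j$ in its right subtree therefore satisfy $Q_{ij}\ge\varepsilon$. Hence $M\ge1$, and all these columns lie below the ancestor of $i$ of height $2M-1$. This gives $2^{p-1}\le2^{2M-1}$. $\square$

**Corollary 2**

1. *The supremum of $\operatorname{gap}(Q)$ over all symmetric 0/1 matrices with $L(Q)\le r$ is $\Theta(r)$ as $r\to\infty$.*
2. *Fix $A\ge2$ and $p\ge0$. The gap is bounded on the symmetric matrices with entries in $[0,1]$ that satisfy $L_\varepsilon(Q)\le A\varepsilon^{-p}$ for all $\varepsilon\in(0,1]$ if and only if $p<1$.*

*Proof* Both upper bounds follow from Theorem 1. For the first lower bound, use Proposition 3 with $\lfloor r/2\rfloor$ weights equal to 1, together with (3). For the second, take $a_m=1/m$. Then $L_\varepsilon(Q)\le2/\varepsilon$, while $\operatorname{gap}(Q)\ge\frac14\sum_{m\le r}1/m-1$ is unbounded in $r$. $\square$

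Proposition 3 also shows that the weight $k2^{-k}$ in (9) cannot be replaced by one of order $o(2^{-k})$. Indeed, take $a_m=2^{-s}$ for all $m$, let $r\to\infty$, and then let $s\to\infty$. We do not know whether the factor $k$ can be removed. This does not affect Corollaries 1 and 2.

Our second example shows that Theorem 1 requires non-quadratic decompositions. Fix $r\ge2$ and a prime $p$. Index the rows and columns of $Q$ by the $n=(p^{r+1}-1)/(p-1)$ one-dimensional subspaces of $\mathbb F_p^{r+1}$. Put $Q_{uw}=1$ if $u$ and $w$ are orthogonal for the standard bilinear form, and $Q_{uw}=0$ otherwise.

**Proposition 4** *This matrix satisfies $L(Q)\le r$, and hence $\operatorname{gap}(Q)\le3Cr$. For every d.c. decomposition with quadratic $f$, however, the optimal value of (2) exceeds that of (1) by at least*

$$
\tfrac14\,n^{1/2-1/(2r)}-\tfrac32.
$$

*Proof* Follow the rightmost path of a 1-tree, and let $U_t$ be the subspace orthogonal to the first $t$ rows on it. All leaves below the node at depth $t$ lie in $U_t$. The left branch at the preceding node supplies a leaf that lies in $U_{t-1}$ but not in $U_t$. The dimensions thus decrease strictly from $r+1$ and remain positive, so $L(Q)\le r$.

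Each row of $Q$ has $\kappa=(p^r-1)/(p-1)$ ones, and two distinct rows share $\lambda=(p^{r-1}-1)/(p-1)$ of them. Hence $Q^2=p^{r-1}I+\lambda\mathbf 1\mathbf 1^\top$. Let $w_1,\dots,w_{n-1}$ be an orthonormal eigenbasis of $Q$ on $\mathbf 1^\perp$. The eigenvalues $\varphi(w_l)$ have absolute value $p^{(r-1)/2}$, and their sum is $\operatorname{tr}(Q)-\kappa\ge-n$.

Let $x^\top Fx$ be the quadratic part of $f$. The convexity of $f$ and $f-\varphi$ on $\Delta$ gives $w_l^\top Fw_l\ge\varphi(w_l)^+$. At $x=\mathbf 1/n$, we obtain

$$
\ell_f(x)-f(x)=\frac1n\sum_{l=1}^{n-1}w_l^\top Fw_l\ge\frac{n-1}{2n}\,p^{(r-1)/2}-\frac12.
$$

Since $7\le n\le2p^r$, this is at least $\frac14n^{1/2-1/(2r)}-\frac12$. The claim follows from $0\le\varphi\le1$ on $\Delta$. $\square$

The eigenvalue decomposition used in [17] has error at most $\sqrt n$ for every admissible $Q$, because the diagonal entries of the positive semidefinite part of $Q$ are at most $\max_i\sqrt{(Q^2)_{ii}}$. For large $r$, Proposition 4 thus gives families on which every quadratic decomposition comes close to the worst possible exponent, while a non-quadratic decomposition has bounded gap.

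## A Theoretical Extensions

### A.1 Monotone Liftings

The decomposition in Proposition 1 is defined only on $\Delta$ and need not be smooth. We show that our upper bounds nevertheless hold, up to an arbitrarily small loss, within the framework of [17].

**Proposition 5** *For every $\theta>0$, there is a d.c. decomposition $(f,g)$ with $\sup_\Delta(\ell_f-f)\le\operatorname{err}(Q)+\theta$ that has the following properties. The function $g$ extends to a finite concave function on $\mathbb R^n$. The function $f$ extends to a function with a finite monotone lifting $f'$ that satisfies $f'(\operatorname{diag}(x),x)=\ell_f(x)$ on $\Delta$.*

*Proof* The case $n=1$ is trivial. Otherwise, take a decomposition $(f_0,g_0)$ for which $G=\ell_{f_0}-f_0$ is at most $\operatorname{err}(Q)+\theta/2$. Let $y$ be a random point with a smooth density that is compactly supported in the relative interior of $\Delta$. For $\delta\in(0,1)$, put

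$$
f(x)=(1-\delta)^{-2}\,\mathbb Ef_0\big((1-\delta)x+\delta y\big),\qquad g=\varphi-f.
$$

The function $f$ is convex and smooth near $\Delta$ in its affine hull. The function $g$ is concave, because it differs from the corresponding average of $g_0$ by an affine function. Since $G\ge0$, we have $\ell_f-f\le(1-\delta)^{-2}\sup G$, which gives the error bound for small $\delta$.

For large $c>0$, the function $f-c\|\cdot\|_2^2$ is concave on $\Delta$ and has bounded gradient. The infimum of its tangent planes extends it to a finite concave function $\psi$ on $\mathbb R^n$. The same construction extends $g$. Now define

$$
f'(X,x)=\min\{\psi(x)+c\operatorname{tr}(X),\ \ell_f(x)\}.
$$

This function is concave, and it is non-decreasing in $X$. For $x\in\Delta$, it satisfies $f'(xx^\top,x)=\min\{f(x),\ell_f(x)\}=f(x)$. Finally, $f'(\operatorname{diag}(x),x)\le\ell_f(x)$ by definition, and the reverse inequality was noted in Section 1. $\square$

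### A.2 Infinite Matrices

An infinite symmetric 0/1 matrix $Q$ defines an operator $\ell_1\to\ell_\infty$ and a continuous quadratic form $\varphi$ on $\ell_1$. A function is *delta-convex* if it is a difference of two continuous convex functions. We use two results of [11]:

- A continuous quadratic form is delta-convex if and only if its symmetric operator is a UMD operator (Theorem 2.12).
- A 2-homogeneous function that is delta-convex on a convex neighbourhood of the origin is delta-convex on the whole space (Proposition 2.15).

**Corollary 3** *For an infinite symmetric 0/1 matrix $Q$, the following are equivalent: (i) the half graphs in $Q$ have bounded height; (ii) $\varphi$ is delta-convex on $\ell_1$; (iii) $Q:\ell_1\to\ell_\infty$ is a UMD operator.*

*Proof* Only the equivalence of (i) and (ii) needs proof.

Assume (ii), and let $f$ be continuous with $f$ and $f-\varphi$ convex. Then $|f|\le M$ on some closed ball of radius $\rho$ around the origin. For every finite principal submatrix, $x\mapsto\rho^{-2}f(\rho x)$ gives a decomposition with error at most $2M/\rho^2$. Proposition 2 implies (i).

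Assume (i). Append a zero row and a zero column to each finite principal submatrix of $Q$. This raises the height of a half graph by at most two, so by Corollary 1 and (3) the errors of these matrices are bounded by some $E$.

Consider a martingale for the filtration $(\mathcal F_t)$ with values in the unit ball of $\ell_1$, supported on finitely many coordinates. Conditional expectations of the positive and negative parts of its final value define two martingales. Both become simplex-valued when the appended coordinate is used as a slack. Their increments $d'_t$ and $d''_t$ satisfy

$$
\varphi(d_t)=2\varphi(d'_t)+2\varphi(d''_t)-4\varphi\big(\tfrac12(d'_t+d''_t)\big).
$$

By (5), we obtain $\sum_t\mathbb E|\varphi(d_t)|\le8(2E+1)$. Truncating coordinates extends this bound to martingales of arbitrary support.

Let $G(x)$ be the supremum of $\sum_t\mathbb E|\varphi(d_t)|$ over all such martingales in the unit ball that start at $x$. As in Proposition 1, the functions $G$ and $G-\varphi$ are bounded and midpoint concave. They are therefore concave and continuous on the open unit ball. Thus $\varphi=(\varphi-G)-(-G)$ is delta-convex there, and hence on all of $\ell_1$. $\square$
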